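# Oblivious Dimension Reduction in the ℓ₁ norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The random map in the Johnson-Lindenstrauss Lemma is linear, and it is chosen without looking at the points. Charikar and Sahai ruled out a linear analogue for ℓ₁. They asked whether an oblivious but nonlinear analogue exists, and whether such maps can ever beat linear ones. We answer both questions for random maps from $\ell_1^n$ to $\ell_1^d$ that preserve each distance with probability $1-\delta$.

For $\delta\le 1/2$ and $C\log^2(1/\delta)\le d\le n$, the least distortion of such a map is
$$\Theta\Big(\min\Big\{\sqrt{n/d},\ 1+\frac1{\delta\log d}\Big\}\Big).$$
The lower bound holds for arbitrary maps into any $d$-dimensional normed space, and linear maps attain it.

Close to isometry, nonlinearity helps exponentially. For $0<\epsilon\le1$, $\delta$ below an absolute constant and $n$ large, the optimal dimension for distortion $1+\epsilon$ is $(2/\epsilon)^{\Theta(1/\delta)}$, while linear maps need $2^{\Omega(1/(\epsilon\delta))}$. The nonlinear lower bound here comes from linearity testing.

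We also remove the logarithmic gap between the bounds of Charikar and Sahai for linear embeddings of $N$ points, when $C\log N\le d\le n$.

## 1. Introduction

Let $X$ and $Y$ be normed spaces. A random map $f:X\to Y$ is a *$(D,\delta)$-oblivious embedding* if, for all $x,y\in X$,
$$\Pr\big[\ \|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|\ \big]\ge1-\delta .$$
We do not require $f$ to be linear, continuous or efficiently computable. Johnson and Lindenstrauss [10] showed that Euclidean space has a linear $(1+\epsilon,\delta)$-oblivious embedding into $O(\epsilon^{-2}\log(1/\delta))$ dimensions.

Charikar and Sahai [7] found $O(n)$ points of $\ell_1^n$ on which every linear map to $\ell_1^d$ has distortion at least $\sqrt{n/d}$. They conjectured that oblivious dimension reduction for ℓ₁ is impossible as well. They also asked whether oblivious embeddings can have better guarantees than linear ones.

**Known results on oblivious embeddings:** Most previous work concerns linear maps. For $N$ points, the upper bound in [7] is $O(\sqrt{(n\log N)/d})$, and the same logarithm appears in the framework of Krahmer and Ward [11]. Lee, Mendel and Naor [13] extended the lower bound of [7] to $\ell_p$.

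Li, Woodruff and Yasuda [15] gave linear $(1+\epsilon,\delta)$-oblivious embeddings of ℓ₁ into $\exp(\tilde O(1/(\epsilon\delta)))$ dimensions. They note that a result of Wang and Woodruff [18] forces $2^{\Omega(\sqrt{1/\delta})}$ dimensions for linear maps of constant distortion. Indyk's sketch [9] is much smaller, but its estimator is not a norm.

For nonlinear maps, the point sets of Brinkman and Charikar [5] (see also [14]) give $d\ge(1/\delta)^{\Omega(1/D^2)}$ by a union bound. At constant distortion this route can only give polynomial bounds, because any $N$ points of ℓ₁ fit in $O(N\log N)$ dimensions when the map may depend on them [17]. Newman and Rabinovich [16] prove related lower bounds for deterministic online embeddings against an adaptive adversary.

**Our results:** We first confirm the conjecture. For $\delta\le1/2$ and $d\ge\log(1/\delta)$, every $(D,\delta)$-oblivious embedding of $\ell_1^n$ into a $d$-dimensional normed space has
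$$D=\Omega\big(\min\{\sqrt{n/d},\ 1/(\delta\log 2d)\}\big)$$
(Theorem 1). The same argument shows that an oblivious map with constant distortion on $N$-point sets needs $\Omega(\min\{n,2^{cN}\})$ dimensions (Corollary 1).

Next we show that any $N$ points of $\ell_1^n$ embed linearly into $\ell_1^d$ with distortion $O(\sqrt{n/d})$ when $C\log N\le d\le n$ (Theorem 2). In this range the lower bound of [7] is therefore tight up to a constant. The construction also shows, together with Cauchy matrices, that Theorem 1 is tight for $C\log^2(1/\delta)\le d\le n$ (Theorem 3).

In that range nonlinearity gains at most a constant factor in distortion. Near distortion 1, however, it changes the dimension exponentially. For $0<\epsilon\le1$ we construct a nonlinear $(1+\epsilon,\delta)$-oblivious embedding into $\lceil(18/\epsilon)^{3/\delta}\rceil$ dimensions of ℓ₁ (Theorem 4). For small $\delta$ and large $n$, linear maps need $2^{\Omega(1/(\epsilon\delta))}$.

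Our main technical result is that the construction is optimal up to the constant in the exponent. For $\delta$ below an absolute constant, every such embedding into $\ell_1^d$ has
$$d\ge\min\{n/32,\ (2/\epsilon)^{c/\delta}\}$$
(Theorem 5).

Both nonlinear lower bounds follow a potential through the scales of the Hamming cube. Iterating a quadrilateral inequality across scales goes back to Enflo [8], and also drives the diamond graph arguments in [14, 16]. The difficulty here is that a $\delta$ fraction of the pairs at each scale is uncontrolled. For Theorem 1, we choose the potential so that only $O(\log d)$ scales matter. For Theorem 5, we repair the uncontrolled pairs by self-correction. This lets us cross about $\log(1/\epsilon)$ scales at the cost of one.

**Organization:** Section 2 proves the general lower bound, and Section 3 gives the linear maps that match it. Sections 4 and 5 contain the upper and lower bounds for distortion $1+\epsilon$. Section 6 treats other $\ell_p$ norms. Throughout, $\log$ has base 2, and $c,C$ are positive absolute constants that may vary between occurrences.

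## 2. Lower bound for Oblivious Embeddings

### 2.1. A potential function

Let $Y=(\mathbb R^d,\|\cdot\|)$, and let $n$ be a power of two. By John's theorem there is a Euclidean norm with $\|z\|\le|z|\le\sqrt d\,\|z\|$. We use a variant of the $K$-functional from interpolation theory:
$$\Psi(z)=\min_{u+v=z}\big(\|u\|+|v|^2/n\big).$$
Since $|v|^2/n\ge\|v\|-n/4$, we have
$$\|z\|-n/4\le\Psi(z)\le\min\{\|z\|,\ d\|z\|^2/n\}.\tag{1}$$

The function $\Psi$ is even and convex. It satisfies $\Psi(a+b)+\Psi(a-b)\le2\Psi(a)+2\Psi(b)$. To see this, add and subtract optimal decompositions of $a$ and $b$, and note that both $\|\cdot\|$ and $|\cdot|^2$ satisfy the inequality.

Suppose $s_1+s_2+s_3+s_4=0$. Taking $a=(s_2-s_4)/2$ and $b=(s_1-s_3)/2$ and using convexity gives
$$\Psi(s_1+s_2)+\Psi(s_2+s_3)\le\sum_{i=1}^4\Psi(s_i).\tag{2}$$

We also need the capped potential $\Phi=\min\{\Psi,dn\}$. It satisfies (2) if no $\Psi(s_i)$ exceeds $dn$, and trivially if at least two do. Suppose exactly one does, say $\Psi(s_4)$. Then $\Phi(s_2+s_3)\le dn=\Phi(s_4)$, and by (1),
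$$\Phi(s_1+s_2)\le\|s_1\|+\|s_2\|\le\Phi(s_1)+\Phi(s_2)+n/2 .$$
Hence $\Phi$ always satisfies (2) with the right side multiplied by $1+\frac1{2d}$. The extra factor is unnecessary when all $\|s_i\|\le dn$.

### 2.2. Doubling the distance

Let $f:\{0,1\}^n\to Y$ be a possibly random map. Write $Z_t=f(x)-f(y)$, where $(x,y)$ is an independent uniformly random pair at Hamming distance $t$.

**Lemma 1** *Let $D\ge1$, $d\ge\log D$ and $n\ge16dD^2$. There is a distribution $\mu$ on pairs in $\{0,1\}^n$, depending only on $n,d,D$, with the following property. Whenever $\Pr[\|Z_n\|\ge n]\ge1/2$,*
$$\Pr_{f,\ (x,y)\sim\mu}\big[\|f(x)-f(y)\|>D\|x-y\|_1\big]\ge\frac1{64D\log 8d}.$$

**Proof:** Call a pair at distance $t$ *short* if its images are within distance $Dt$. For $t=1,2,4,\dots,n$ put
$$\delta_t=\Pr[\|Z_t\|>Dt],\qquad Q_t=\frac1t\,\mathbf E\big[\Phi(Z_t)\,\mathbf 1\{\|Z_t\|\le Dt\}\big].$$
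For $t<n$, pick a uniform point $x$ and uniformly random disjoint $t$-sets $I,J\subseteq[n]$. Consider the square $x,\ x\oplus I,\ x\oplus I\oplus J,\ x\oplus J$. Under $f$, each side is distributed as $Z_t$ and each diagonal as $Z_{2t}$.

If all four sides are short, we apply (2) to $\Phi$. This costs a factor $\gamma_t$, equal to 1 if $Dt\le dn$ and to $1+\frac1{2d}$ otherwise.

The remaining case has probability at most $4\delta_t$. There we use (1), by which a short diagonal has potential at most $2Dt\,w_t$, where
$$w_t=\min\{1,\ dr_t,\ d/r_t\},\qquad r_t=2Dt/n .$$
Taking expectations and dividing by $4t$ gives
$$Q_{2t}\le\gamma_tQ_t+4Dw_t\delta_t.\tag{3}$$

At most $\log D\le d$ of the $\gamma_t$ differ from 1, so their product is below 2. By (1), $Q_1\le dD^2/n\le1/16$ and $Q_n\ge\frac34(\frac12-\delta_n)$. Set $w_n=1$. Iterating (3) yields
$$\frac14\le8D\sum_{t\le n}w_t\delta_t .$$

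At most $2\log d+1$ of the $r_t$ lie in $[1/d,d]$, and the weights decay geometrically on both sides of this range. So $\sum_tw_t\le2\log d+6=2\log8d$. Let $\mu$ choose $t$ with probability proportional to $w_t$, and then a uniform pair at distance $t$. ∎

For general $n$, restrict to $2^{\lfloor\log n\rfloor}$ coordinates. If $D$ were below both terms in the next theorem, then $\log D\le\log(1/\delta)\le d$. Lemma 1 would apply and give a pair that fails with probability greater than $\delta$. This proves:

**Theorem 1** *Let $\delta\le1/2$ and $d\ge\log(1/\delta)$. Every $(D,\delta)$-oblivious embedding of $\ell_1^n$ into a $d$-dimensional normed space satisfies*
$$D\ge\min\Big\{\sqrt{\frac n{32d}},\ \frac1{64\,\delta\log8d}\Big\}.$$

The lemma also covers the definition of obliviousness in terms of point sets, where the scaling may depend on the set and on the map.

**Corollary 1** *Let $d\ge\log D$ and $n\ge32dD^2$. Suppose a random map from $\ell_1^n$ to a $d$-dimensional normed space has, on each set of at most $N$ points, distortion at most $D$ with probability at least $1/2$. Then $N=O(D\log2d)$.*

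**Proof:** Restrict the coordinates as above. Sample three antipodal pairs and $m=\lceil128D\log8d\rceil$ pairs from $\mu$, all independently. Fix $f$, and let $r$ be a median of $\|Z_n\|/n$.

With probability at least $7/8$, one of the antipodal pairs is scaled by at most $r$. If $r=0$, the distortion is then infinite. Otherwise apply Lemma 1 to $f/r$. With probability at least $1-e^{-2}$, one of the other pairs is scaled by more than $Dr$.

So every $f$ fails on the sample with probability greater than $1/2$. Averaging over $f$ shows that $N<2m+6$. ∎

## 3. Matching Linear Embeddings

We use two standard tools. The first is due to Berinde et al. [3]. For $1\le s\le n$ there is a matrix $B$ with $O(s\ln(en/s))$ rows such that $\|Bv\|_1\le\|v\|_1$ for all $v\in\mathbb R^n$, and $\|Bv\|_1\ge\frac12\|v\|_1$ for all $s$-sparse $v$.

The second is the CountSketch matrix $H$ with $k$ rows [6]. Each column independently has a single random sign in a random row. Clearly $\|Hy\|_1\le\|y\|_1$.

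**Lemma 2** *If $\sum_i\min\{1,y_i^2/\tau^2\}\ge k$, then $\|Hy\|_1\ge ck\tau$ with probability at least $1-2e^{-ck}$.*

**Proof:** Choose weights $0\le w_i\le\min\{1,y_i^2/\tau^2\}$ with sum $k$. Let $\ell_j$ be the total weight sent to row $j$. Then $\mathbf E\ell_j=1$ and $\mathbf E\ell_j^2\le2$, so $\mathbf E\min\{1,\ell_j\}\ge\mathbf E[\ell_j-\ell_j^2/4]\ge1/2$.

Moving column $i$ changes $\sum_j\min\{1,\ell_j\}$ by at most $w_i$, and $\sum w_i^2\le k$. By McDiarmid's inequality the sum exceeds $k/4$ with probability at least $1-e^{-k/8}$. In that case at least $k/8$ rows have $\ell_j\ge1/8$.

Now reveal the signs. In each such row, $(Hy)_j$ is a Rademacher sum of variance at least $\tau^2/8$. By the Paley-Zygmund inequality, $|(Hy)_j|\ge\tau/4$ with probability at least $1/12$. These events are independent, and a Chernoff bound finishes the proof. ∎

**Theorem 2** *For $\delta\le1/2$ and $C\log(1/\delta)\le d\le n$, there is a linear $(O(\sqrt{n/d}),\delta)$-oblivious embedding of $\ell_1^n$ into $\ell_1^d$. Hence any $N$ points of $\ell_1^n$ embed linearly into $\ell_1^d$ with distortion $O(\sqrt{n/d})$ when $C\log N\le d\le n$.*

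**Proof:** Let $k$ be a small constant multiple of $d$. Put $\lambda=\ln(en/k)$, $s=\lceil k/\lambda\rceil$ and $q=\lceil k/s\rceil\le2\lambda$. Take $B$ for sparsity $s-1$, with $B=0$ if $s=1$. It has $O(\frac k\lambda(\lambda+\ln\lambda))=O(k)$ rows.

Let $x^{(q)}$ be obtained from $x$ by replacing each entry $x_i$ with $q$ copies of $x_i/q$. With CountSketch matrices $H,H'$ of $k$ rows each, define
$$Ax=(Bx,\ Hx,\ H'x^{(q)}).$$
This map has at most $d$ rows and norm at most 3. Fix $x$ with $\|x\|_1=1$. Its *tail* consists of all but its $s-1$ largest entries in absolute value. There are three cases.

1. The tail has norm at most $1/4$. Then $\|Bx\|_1\ge\frac38-\frac14=\frac18$.

2. Some tail entry has magnitude at least $1/(8k)$. Then $x^{(q)}$ has at least $sq\ge k$ entries of magnitude at least $\tau=1/(8kq)$. Lemma 2 gives $\|H'x^{(q)}\|_1=\Omega(1/\lambda)=\Omega(\sqrt{k/n})$.

3. The tail has norm above $1/4$, and all its entries are below $1/(8k)$ in magnitude. Put $\tau=1/(8\sqrt{kn})$. If the tail entries of magnitude above $\tau$ have total mass at least $1/8$, there are at least $k$ of them. Otherwise the remaining tail entries have mass at least $1/8$, so their squares sum to at least $1/(64n)=k\tau^2$. Either way, Lemma 2 gives $\|Hx\|_1=\Omega(\sqrt{k/n})$.

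The failure probability is at most $2e^{-ck}\le\delta$, and rescaling $A$ proves the first claim. For the second, take $\delta=N^{-2}$. ∎

The other term of Theorem 1 is attained by a matrix of independent standard Cauchy variables, as used in [9, 18]. For such a matrix, $\|Ax\|_1/\|x\|_1$ is distributed as $S=\sum_{j\le d}|\xi_j|$, with the $\xi_j$ independent and Cauchy.

Truncating each term at $T=4d/\delta$ changes $S$ with probability at most $\delta/4$. The truncated sum has mean at most $d(1+\ln T)$ and variance at most $2dT$. By Chebyshev's inequality, $S=O(d\log d+d/\delta)$ with probability at least $1-\delta/2$.

In the other direction, each $\min\{|\xi_j|,\sqrt d\}$ has mean $\Omega(\log d)$. A Chernoff bound gives $S=\Omega(d\log d)$ with probability at least $1-e^{-c\sqrt d}$. Together with Theorems 1 and 2, we obtain:

**Theorem 3** *For $\delta\le1/2$ and $C\log^2(1/\delta)\le d\le n$, the least $D$ for which $\ell_1^n$ has a $(D,\delta)$-oblivious embedding into $\ell_1^d$ is*
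$$\Theta\big(\min\{\sqrt{n/d},\ 1+1/(\delta\log d)\}\big).$$
*The answer has the same order if the map must be linear, or if the target may be any $d$-dimensional normed space.*

## 4. Near-Isometric Embeddings via Parities

### 4.1. The construction

We combine the parity sampling of Kushilevitz, Ostrovsky and Rabani [12] with the randomly shifted sampling rates of Li, Woodruff and Yasuda [15]. A linear map must handle difference vectors whose entries have many different magnitudes. Parities of a unary encoding depend only on the distance, so the random shift has just one scale to avoid.

For $x\in\ell_1^n$ let
$$S(x)=\{(i,u):0<u\le x_i\ \text{ or }\ x_i<u\le0\}\subset[n]\times\mathbb R .$$
The symmetric difference $S(x)\triangle S(y)$ has Lebesgue measure $\|x-y\|_1$.

Let $d\ge2$. Pick $U$ uniformly in $[0,1)$, and put $s_j=d^{\,j+U}$ for $j\in\mathbb Z$. For each level $j$, take an independent Poisson process of intensity $1/s_j$ on $[n]\times\mathbb R$, and give its points independent uniform labels in $[d]$. Let $g_j(x)\in\{0,1\}^d$ record, for each label, the parity of the number of level $j$ points in $S(x)$ with that label. Define
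$$f(x)=\sum_{j\in\mathbb Z}s_j\,g_j(x).$$
Almost surely, every bounded set meets only finitely many levels $j\ge0$. So the sum converges for all $x$.

Fix $x,y$ at distance $t>0$, let $0<\epsilon\le1$, and put $\eta=\epsilon/9$. Let $j$ satisfy $s_j\le t<s_{j+1}$, and put $\rho=t/s_j$. Then $\ln\rho$ is uniform in $[0,\ln d)$. Condition on a value of $U$ for which $\eta^{-2}\le\rho\le\eta d$.

- The levels above $j$ contribute nothing to $f(x)-f(y)$ unless one of them meets $S(x)\triangle S(y)$. This has probability at most $2\rho/d$.
- The levels below $j$ contribute a vector of norm at most $d\sum_{l<j}s_l\le2t/\rho\le\eta t$.
- The number $\|g_j(x)-g_j(y)\|_1$ is binomial with parameters $d$ and $(1-e^{-2\rho/d})/2$. Its mean lies in $[(1-\eta)\rho,\rho]$ and its variance is at most $\rho$. It is therefore within $\eta\rho$ of its mean, except with probability at most $1/(\eta^2\rho)$.

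Thus $\|f(x)-f(y)\|_1\in[(1-3\eta)t,(1+3\eta)t]$, except with total probability at most
$$\frac1{\ln d}\Big(3\ln\frac1\eta+\int_{\eta^{-2}}^{\eta d}\Big(\frac{2\rho}d+\frac1{\eta^2\rho}\Big)\frac{\mathrm d\rho}\rho\Big)\le\frac{3\ln(18/\epsilon)}{\ln d},$$
provided $d\ge\eta^{-3}$. Since $(1+3\eta)/(1-3\eta)\le1+\epsilon$, rescaling gives:

**Theorem 4** *For all $n$, $0<\epsilon\le1$ and $0<\delta<1$, there is a $(1+\epsilon,\delta)$-oblivious embedding of $\ell_1^n$ into $\ell_1^d$ with $d=\lceil(18/\epsilon)^{3/\delta}\rceil$.*

### 4.2. Comparison with linear maps

For fixed $\delta$ this dimension is polynomial in $1/\epsilon$. We include the next lemma to show that no linear map can match it. Cauchy test inputs, and the first estimate in the proof, also appear in the lower bounds of [15].

**Lemma 3** *Let $0<\epsilon\le1$ and $0<\delta\le10^{-4}$, and let $n$ be large in terms of $\epsilon$ and $\delta$. Every linear $(1+\epsilon,\delta)$-oblivious embedding of $\ell_1^n$ into $\ell_1^d$ has $\log2d=\Omega(1/(\epsilon\delta))$.*

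**Proof:** Let $\xi\in\mathbb R^n$ have independent standard Cauchy entries. Then $\|\xi\|_1/(\frac2\pi n\ln n)\to1$ in probability. By averaging and rescaling, there is a fixed matrix $A$ such that $W=A\xi$ satisfies
$$\Pr\big[\|W\|_1\notin[1-\epsilon/2,\ 1+2\epsilon]\big]\le2\delta .$$
Let $a_i$ be the columns of $A$, let $m_j$ be the ℓ₁ norm of row $j$, and put $M=\sum_jm_j=\sum_i\|a_i\|_1$.

Each $W_j$ is $m_j$ times a Cauchy variable. Truncating at $10dm_j$ and using Markov's inequality, we get $\|W\|_1\le10M(1+\ln10d)$ with probability at least $0.8$. Hence $M=\Omega(1/\log2d)$.

Put $u=200\max\{M,\epsilon\}$, and let $E_i$ be the event $\|\xi_ia_i\|_1>u$. Its probability lies between $\|a_i\|_1/(2u)$ and $\|a_i\|_1/u$. Condition on a value of $|\xi_i|$ for which $E_i$ holds. Write $J=|\xi_i|a_i$ and $W'=W-\xi_ia_i$, and note that $W'$ is independent of $\xi_i$. We exclude three events.

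- Another $E_l$ occurs. This has probability at most $1/200$.
- $\|W'\|_1<1-\epsilon/2-M$. This has probability at most $4\delta$, because an unconditioned $\xi_i$ has $|\xi_i|\le1$ with probability $1/2$.
- $\sum_j\min\{|W'_j|,|J_j|\}>\|J\|_1/2$. Since $\mathbf E|\xi_1|^{1/2}=\sqrt2$, the sum has mean at most $\sum_j\sqrt{2m_j|J_j|}\le\sqrt{2M\|J\|_1}\le\|J\|_1/10$. So this has probability at most $1/5$.

Outside these events, the average of the two norms $\|W'\pm J\|_1$ is
$$\sum_j\max\{|W_j'|,|J_j|\}\ge\|W'\|_1+u/2>1+2\epsilon .$$
So at least one sign of $\xi_i$ gives $\|W\|_1>1+2\epsilon$. The resulting events are disjoint for different $i$, and therefore $2\delta\ge M/(8u)$. As $\delta\le10^{-4}$, this forces $M\le3200\,\epsilon\delta$. ∎

## 5. Lower bound for Near-Isometric Embeddings

At constant distortion, inequality (3) loses $O(\delta)$ each time the distance doubles. We now show that at distortion $1+\epsilon$, the distance can be multiplied by $\Omega(1/\epsilon)$ for the same loss. The reason is that a map preserving most distances of a small cube accurately agrees, at most points, with a map that stretches no edge badly.

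### 5.1. Testing cuts

For $x,y,z\in\{0,1\}^L$, let $I_1,I_2,I_3$ be the sets of coordinates on which $(x_i\oplus y_i,\ x_i\oplus z_i)$ equals $(1,0)$, $(0,1)$, $(1,1)$ respectively. The *box* of the triple is the family
$$x\oplus a_1I_1\oplus a_2I_2\oplus a_3I_3,\qquad a\in\{0,1\}^3 .$$
It contains $x$, $y$, $z$ and $x\oplus y\oplus z$.

Call a Boolean function *elementary* if it depends on at most one variable. A function $h:\{0,1\}^L\to\{0,1\}$ *passes* the triple if its restriction to the box is an elementary function of $a$. In that case
$$h(x)\oplus h(y)\oplus h(z)=h(x\oplus y\oplus z).\tag{4}$$
This is the affine form of the Blum-Luby-Rubinfeld test [4]. We use its Fourier analysis from [2].

**Lemma 4** *If $h$ fails at most a $1/150$ fraction of the triples, then it differs from an elementary function on at most a $1/150$ fraction of the points.*

**Proof:** Put $\kappa=1/150$ and $\chi=(-1)^h$. By (4), $\sum_S\hat\chi(S)^4\ge1-2\kappa$. By Parseval's identity, some $S$ has $|\hat\chi(S)|\ge1-2\kappa$. So $h$ is $\kappa$-close to an affine function $h^*$ over $\mathbb F_2$ whose set of variables is $S$. Each point of a random box is uniform, so $h^*$ fails with probability at most $9\kappa<1/16$.

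The function $h^*$ fails whenever at least two of the numbers $|S\cap I_l|$ are odd. Suppose $|S|\ge2$, and fix the classes of all but two elements of $S$. At least one of the 16 placements of those two elements causes failure. This is a contradiction, so $|S|\le1$. ∎

Now let $g:\{0,1\}^L\to\ell_1^d$. For $\omega=(j,u)\in[d]\times\mathbb R$, define the cut $g_\omega(x)=\mathbf 1\{g(x)_j>u\}$. With $\nu$ denoting Lebesgue measure,
$$\|g(x)-g(y)\|_1=\nu\{\omega:g_\omega(x)\ne g_\omega(y)\}.$$
Call a triple *$\eta$-good* if $g$ preserves all Hamming distances in its box up to an additive error $\eta$.

**Lemma 5** *The cuts that fail a given $\eta$-good triple have measure $O(\eta)$.*

**Proof:** Index the box by $\{0,1\}^3$. If $b$ lies on a shortest path from $a$ to $a'$, then
$$2\nu\{\omega:g_\omega(a)=g_\omega(a')\ne g_\omega(b)\}=\|g(a)-g(b)\|_1+\|g(b)-g(a')\|_1-\|g(a)-g(a')\|_1\le3\eta .$$
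Discard these cuts for each of the at most $8^3$ choices of $a,b,a'$.

Suppose a remaining cut separates $b$ from $b\oplus e_i$. For every $a$ with $a_i=b_i$, the point $b$ lies on a shortest path from $a$ to $b\oplus e_i$. Hence $g_\omega(a)=g_\omega(b)$. The same argument applies to the opposite face, so the cut depends only on the $i$th variable. ∎

### 5.2. Repairing a map

**Lemma 6** *There is an absolute constant $\eta_0>0$ with the following property. Let $g:\{0,1\}^L\to\ell_1^d$ and $0<\eta\le\eta_0$, and let $\beta$ be the fraction of triples that are not $\eta$-good. Then $g$ can be changed on an $O(\beta)$ fraction of the points so that the image of every edge has length at most 2.*

**Proof:** If $\beta\ge1/300$, replace $g$ by a constant. Assume $\beta<1/300$. By Lemma 5,
$$\int\Pr[\text{the triple is good and }g_\omega\text{ fails it}]\ \mathrm d\nu(\omega)=O(\eta).$$
So the set $\Omega_0$ on which the integrand exceeds $1/300$ has measure $O(\eta)$.

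For $\omega\notin\Omega_0$, the cut $g_\omega$ fails at most a $1/150$ fraction of all triples. Let $h_\omega$ be the elementary function given by Lemma 4. It is unique, and it equals $g_\omega$ when $g_\omega$ is constant. Let $\nu_i$ be the measure of the $\omega\notin\Omega_0$ for which $h_\omega$ depends on variable $i$.

Call $x$ *regular* if $(x,y,z)$ is good for at least $9/10$ of the pairs $(y,z)$. All but a $10\beta$ fraction of the points are regular. Fix a regular $x$ and let
$$E_x=\{\omega\notin\Omega_0:\ g_\omega(x)\ne h_\omega(x)\}.$$
By (4), a cut in $E_x$ fails $(x,y,z)$ whenever it agrees with $h_\omega$ at $y$, $z$ and $x\oplus y\oplus z$. Each of these three points is uniform. So with probability at least $1-\frac3{150}-\frac1{10}>\frac12$ over $(y,z)$, the triple is good and the cut fails it. Integrating over $E_x$ and applying Lemma 5 gives $\nu(E_x)=O(\eta)$. Consequently, for regular $x$ and $y$,
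$$\|g(x)-g(y)\|_1=\sum_{i:\,x_i\ne y_i}\nu_i\ \pm O(\eta).\tag{5}$$

Fix $i$. Since $32\beta<1$, there are $x,y,z$ such that $x$, $y$ and $y\oplus e_i$ are regular, and both $(x,y,z)$ and $(x,y\oplus e_i,z)$ are good. Subtracting the two instances of (5) gives $\nu_i=1\pm O(\eta)$.

Now correct all cuts outside $\Omega_0$, by setting
$$G(x)_j=g(x)_j+\int_{\{u:\ \omega=(j,u)\notin\Omega_0\}}\big(h_\omega(x)-g_\omega(x)\big)\,\mathrm du .$$
For every $x$ and $i$,
$$\|G(x)-G(x\oplus e_i)\|_1\le\nu(\Omega_0)+\nu_i\le1+O(\eta).$$
For regular $x$ we also have $\|G(x)-g(x)\|_1\le\nu(E_x)=O(\eta)$.

Keep $g$ at the regular points and use $G$ at the others. The resulting map is within $O(\eta)$ of $G$ everywhere. Its edges therefore have length at most $1+O(\eta)\le2$. ∎

The fraction of changed points has no additive term in $\eta$. This is what will allow $\delta$ to be arbitrarily small compared with $\epsilon$.

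### 5.3. Crossing many scales at once

Let $f$ be a $(1+\epsilon,\delta)$-oblivious embedding of $\{0,1\}^n$ into $\ell_1^d$, with $0<\epsilon\le1$ and $n$ a power of two. With $\Psi$ and $Z_t$ as in Section 2, put
$$R_t=\frac1t\,\mathbf E\big[\Psi(Z_t)\,\mathbf 1\{\|Z_t\|_1\le2t\}\big].$$

**Lemma 7** *There is an absolute constant $C_1$ such that $R_{Lt}\le R_t+C_1\delta$ whenever $L$ is a power of two, $2\le L\le\max\{2,\eta_0/\epsilon\}$ and $Lt\le n$.*

**Proof:** For $L=2$, the proof of (3) applied to $\Psi$ gives $R_{2t}\le R_t+8\delta$. So assume $\eta:=\epsilon L\le\eta_0$.

Choose a uniform point $x_0$ and uniformly random disjoint $t$-sets $B_1,\dots,B_L\subseteq[n]$. For $x\in\{0,1\}^L$ put
$$g(x)=\frac1t\,f(x_0\oplus x_1B_1\oplus\dots\oplus x_LB_L).$$
A box has 28 pairs, so the fraction $\beta$ of triples that are not $\eta$-good has $\mathbf E\beta\le28\delta$. Let $g'$ be the map from Lemma 6, and let $\rho=O(\beta)$ be the fraction of points at which it differs from $g$.

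Average (2) over random squares of side $1,2,\dots,L/2$ in $\{0,1\}^L$. Writing $\bar x$ for the antipode of $x$, we get
$$\mathbf E_x\Psi\big(tg'(x)-tg'(\bar x)\big)\le L\cdot\mathbf E_{x,i}\Psi\big(tg'(x)-tg'(x\oplus e_i)\big).\tag{6}$$

We compare both sides with $g$. At most a $2\rho$ fraction of the antipodal pairs were changed, and a pair counted in $R_{Lt}$ has potential at most $2Lt$. So the expectation of the left side of (6) is at least $Lt(R_{Lt}-4\mathbf E\rho)$.

Every edge of $tg'$ has length at most $2t$. Hence the unchanged edges are counted in $R_t$, and each changed edge has potential at most $2t$. So the expectation of the right side is at most $Lt(R_t+4\mathbf E\rho)$.

Therefore $R_{Lt}\le R_t+8\mathbf E\rho=R_t+O(\delta)$. ∎

Now start from an embedding of $\ell_1^n$ with $n$ arbitrary and $\delta\le1/2$. Let $L_0$ be the largest power of two not exceeding $\max\{2,\eta_0/\epsilon\}$, so that $L_0\ge(2/\epsilon)^c$. Put $r=\lfloor1/(8C_1\delta)\rfloor$, and restrict $f$ to the cube of dimension
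$$n'=\min\{2^{\lfloor\log n\rfloor},\ L_0^{\,r}\}.$$
Define $\Psi$ with $n'$ in place of $n$. At most $r$ applications of Lemma 7 lead from $t=1$ to $t=n'$. By (1),
$$\frac38\le\frac34(1-\delta)\le R_{n'}\le R_1+\frac18\le\frac{4d}{n'}+\frac18 .$$
Thus $d\ge n'/16$. For small $\delta$, the floor in $r$ and the factor 16 can be absorbed in the exponent, and we obtain:

**Theorem 5** *There are absolute constants $c,\delta_0>0$ such that, for $0<\epsilon\le1$ and $0<\delta\le\delta_0$, every $(1+\epsilon,\delta)$-oblivious embedding of $\ell_1^n$ into $\ell_1^d$ satisfies*
$$d\ge\min\{n/32,\ (2/\epsilon)^{c/\delta}\}.$$

## 6. Lower bounds for other $\ell_p$ norms

### 6.1. The range $1<p<2$

We repeat Section 2 with a different potential. Constants here depend on $p$. Let $n$ be a power of two, put $a=(n/2d)^{1/p}$ and $b=4n^{1/p}$, and define
$$\Phi(z)=\sum_{j=1}^d\int_{1/b}^{1/a}\frac{1-\cos\theta z_j}{\theta^{1+p}}\,\mathrm d\theta .$$
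Since $1-\cos\theta(u-v)=\frac12|e^{i\theta u}-e^{i\theta v}|^2$, the Euclidean quadrilateral inequality shows that $\Phi$ satisfies (2) exactly.

The $j$th summand is comparable to $\min\{a^{p-2}z_j^2,\ |z_j|^p,\ b^p\}$. The upper bound follows from $1-\cos v\le\min\{2,v^2\}$. For the lower bound, integrate over an interval $[\theta_0,2\theta_0]\subseteq[1/b,1/a]$ nearest to $1/|z_j|$.

Coordinates below $a$ in magnitude contribute at most $n/2$ to $\|z\|_p^p$. So $\|z\|_p^p\ge n$ implies $\Phi(z)=\Omega(n)$. Also, $\|z\|_p^p\le T$ implies
$$\Phi(z)=O\big(T\min\{1,\ (dT/n)^{2/p-1},\ dn/T\}\big).$$

Call a pair at Hamming distance $t$ short if $\|f(x)-f(y)\|_p^p\le D^pt$, and define $Q_t$ accordingly. The proof of (3) gives $Q_{2t}\le Q_t+O(D^pw_t\delta)$, where $w_t$ is the last minimum at $T=2D^pt$. These weights sum to $O(\log2d)$. Finally, $Q_1=O(D^2(d/n)^{2/p-1})$, and $Q_n=\Omega(1)$ if $\delta\le1/2$. This proves:

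**Theorem 6** *For $1<p<2$ and $\delta\le1/2$, every $(D,\delta)$-oblivious embedding of $\ell_p^n$ into $\ell_p^d$ has*
$$D=\Omega_p\big(\min\{(n/d)^{1/p-1/2},\ (\delta\log2d)^{-1/p}\}\big).$$

### 6.2. The range $p>2$

Here [7] derives $d=\Omega(n^{1-2/p}/(D^2\log n))$ from communication complexity. We observe that two known results together give more. Both concern public-coin protocols with small constant error.

- For $x,y\in\{0,\dots,m\}^n$, distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty\ge m$ takes $\Omega(n/m^2)$ bits [1].
- Distinguishing Euclidean distance at most $r$ from at least $2r$ takes $O(1)$ bits [12].

Let $f$ be a $(D,1/10)$-oblivious embedding of $\ell_p^n$ into $\ell_p^d$. Put $r=Dn^{1/p}d^{1/2-1/p}$ and $m=\lceil2r\rceil$. With probability at least $9/10$, we have $\|f(x)-f(y)\|_2\le r$ in the first case and $\|f(x)-f(y)\|_2\ge2r$ in the second. Hence $n/m^2=O(1)$, that is,
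$$D=\Omega\big((n/d)^{1/2-1/p}\big).$$
For fixed $p>2$, constant distortion therefore needs $\Omega(n)$ dimensions.

## 7. Conclusions

Several questions remain. Theorem 5 uses the cut structure of the target, whereas Theorem 1 holds for every norm. Can a different target norm improve the dependence on $\epsilon$ in Theorem 4? What is the best constant in the exponent of $(2/\epsilon)^{\Theta(1/\delta)}$? Finally, Theorem 3 assumes $d\ge C\log^2(1/\delta)$. When $d$ is close to $\log(1/\delta)$, rare contractions become as important as rare expansions, and we have not determined the exact tradeoff there.
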